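# Approximation by Simple Poles: Suboptimality Bounds for System Level Synthesis With and Without a Rational Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher, Hug, and Dörfler applied approximation by simple poles to mixed $\mathcal H_2/\mathcal H_\infty$ state feedback design. Assuming a rational optimal solution, they bounded the suboptimality by $O(D)$, where $D$ is the covering radius of the selected poles. This paper studies the limit $D\to0$ for any stabilizable plant with a stable rational reference model.

If a rational optimum exists, with control response poles of modulus at most $\rho$, the bound improves to $\exp(-(\kappa-o(1))/D^2)$, where $\kappa=\pi(1-\rho^2)/(3\sqrt3)$. Without that assumption, the suboptimality is $O(D^4)$ for plants with no invariant zeros on the unit circle. With such zeros and a positive optimal $\mathcal H_2$ cost, it is $O(D^2)$ if the zeros are semisimple and $O(D)$ otherwise. If the optimal $\mathcal H_2$ cost is zero, these two rates become $O(D)$ and $O(D^{2/3})$. For a positive $\mathcal H_\infty$ weight, the constant $\kappa$ and the last four exponents are best possible in the worst case. Adding a bounded number of explicit poles near the zeros restores the rate $O(D^4)$.

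## I. Introduction

In [1], [2], Fisher, Hug, and Dörfler introduced the simple pole approximation (SPA) and combined it with system level synthesis (SLS) [3]. The designer fixes a finite set of stable poles and optimizes over their coefficients, which is a convex problem. The main theorem of [2] shows that the loss in performance is at most linear in a geometric error of the pole selection. For $2n-2$ poles on an Archimedes spiral, this gives the rate $n^{-1/2}$. A continuous-time version of the method appears in [4].

That certificate requires an optimal solution to exist and to be rational, which is restrictive. Megretski showed that $\mathcal H_2$ minimization under an active $\mathcal H_\infty$ constraint leads to nonrational solutions [5]; see also [6]. If the plant has zeros on the unit circle, there may be no optimal solution at all. Moreover, the proof in [2] uses only the few selected poles nearest to each optimal pole.

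This work strengthens the certificate in both respects. When a rational optimum exists, the linear bound is replaced by an exponential one with the best worst-case constant. Without any assumption on the optimum, we prove a power law whose exponent is determined by the unit circle zeros and by whether the optimal $\mathcal H_2$ cost vanishes. For plants with such zeros and a positive $\mathcal H_\infty$ weight, no sequence of pole selections chosen independently of the plant has a better worst-case exponent. If the zeros are known, a bounded number of additional poles removes their effect on the bound. Unstable plants are allowed throughout.

Several ingredients are classical. Blaschke product estimates for approximation with prescribed poles go back to Walsh [7] and are standard in system identification [8], [9]. Our exponential bound uses that idea, and adds the treatment of unstable modes and the sharp geometric constant. Convergent finite dimensional approximations of multiobjective problems appear in [10]. Multipliers that vanish at boundary zeros are used in [11, Chapter 6] to approach infima, without rates. The closest rate results for boundary zeros that we know concern scalar polynomials and a single norm, either $\mathcal H_2$ [12] or $\mathcal H_\infty$ [13]. Here both norms must be controlled at once, for matrix functions, with no regularity known for the optimum.

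Section II sets up the problem, and Section III recalls SPA and its existing certificate. Section IV states the results. Section V describes the examples behind the lower bounds, Section VI contains the proofs, and Section VII concludes.

## II. Preliminaries

Let $\mathbb D$ be the open unit disk. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $(\cdot)^+$ the pseudoinverse. For a transfer function, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $\mathcal H_2$ and $\mathcal H_\infty$ norms. The real, rational, proper, stable transfer functions form $\mathcal{RH}_\infty$. The letter $K$ denotes positive constants that may depend on the problem data, but not on the pole selection.

### A. Problem Setup

The plant is
$$x(t+1)=Ax(t)+Bu(t)+\hat Bw(t),\qquad y(t)=Cx(t)+Du(t).$$
Throughout, $(A,B)$ is stabilizable, $T_{\rm des}\in\mathcal{RH}_\infty$ is a reference model, and $\lambda\in[0,\infty)$. If $E$ is the closed-loop map from $w$ to $y$ minus $T_{\rm des}$, the cost is
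$$\mathcal J(E)=\|E\|_2+\lambda\|E\|_\infty .$$

Let $\nu$ be the number of eigenvalues of $A$ outside $\mathbb D$, counted with multiplicity. Let $\mathcal Z$ be the set of points of $\partial\mathbb D$ at which
$$\begin{bmatrix}A-zI&B\\ C&D\end{bmatrix}$$
drops below its normal rank. The *zero index* $k$ is the highest order to which a nonzero invariant polynomial of this pencil vanishes at a point of $\mathcal Z$. Thus $k=0$ means that $\mathcal Z$ is empty, and $k=1$ means that the unit circle zeros are semisimple.

## III. Review of the Simple Pole Approximation

### A. Control Design

In the SLS parameterization, the optimal cost $J^*$ is the infimum of
$$\mathcal J\big((C\Phi_x+D\Phi_u)\hat B-T_{\rm des}\big)$$
subject to
$$(zI-A)\Phi_x-B\Phi_u=I,\qquad \Phi_x,\Phi_u\in\tfrac1z\mathcal{RH}_\infty. \tag{1}$$
Let $J_2^*$ denote this infimum for $\lambda=0$.

A *pole selection* is a finite nonempty set $\mathcal P\subset\mathbb D$ closed under conjugation. The SPA cost $J(\mathcal P)$ is the same infimum with the added restriction
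$$\Phi_u(z)=\sum_{p\in\mathcal P}\frac{H_p}{z-p}.$$
By (1), $\Phi_x$ then has the form prescribed in [2].

### B. Existing Certificate

The main theorem of [2] makes the following assumption.

*(A6) The infimum $J^*$ is attained by a rational pair $(\Phi_x^*,\Phi_u^*)$ satisfying (1).*

Two geometric errors occur in [1], [2]. The first is the covering radius
$$D(\mathcal P)=\sup_{z\in\mathbb D}\operatorname{dist}(z,\mathcal P).$$
The second is local and requires (A6). For each pole $q$ of $\Phi_u^*$, of multiplicity $m_q$, let $\mathcal P(q)$ consist of $m_q$ points of $\mathcal P$ nearest to $q$. Set
$$\hat D(\mathcal P)=\max_q\max_{p\in\mathcal P(q)}|p-q|\le2.$$
If $\mathcal P$ has too few points, set $\mathcal P(q)=\mathcal P$ and $\hat D(\mathcal P)=2$.

Theorem 1 of [2] bounds $(J(\mathcal P)-J^*)/J^*$ by a constant times the geometric error. It assumes (A6) and conditions (A1)–(A5) of [1], the last of which places the plant poles in $\mathbb D$. Its constant depends on the distances of the selected poles from $\partial\mathbb D$ and from the plant poles.

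## IV. Main Results

### A. Suboptimality Bounds

Define
$$\Sigma(\mathcal P)=\sum_{p\in\mathcal P}(1-|p|),$$
and call $\mathcal P$ *admissible* if $\Sigma(\mathcal P)\ge2\nu$. For a stable plant, every selection is admissible.

If $D(\mathcal P)\le1/4$, the disks of radius $D(\mathcal P)$ about the poles with $|p|\le3/4$ cover $\{|z|\le1/2\}$. Comparing areas shows that there are at least $1/(4D(\mathcal P)^2)$ such poles. Hence
$$(1+\Sigma(\mathcal P))^{-1}\le16D(\mathcal P)^2, \tag{2}$$
and this is trivial for $D(\mathcal P)>1/4$. In particular, a small covering radius implies admissibility.

We state absolute errors. Relative errors follow on division by $J^*$ when it is positive.

**Theorem 1 (Suboptimality Without a Rational Optimum).** *Define $\alpha$ by the following table.*

| | $J_2^*>0$ | $J_2^*=0$ |
|---|---|---|
| $k=0$ | $2$ | $2$ |
| $k=1$ | $1$ | $1/2$ |
| $k\ge2$ | $1/2$ | $1/3$ |

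*There is a constant $K$ such that, for every admissible $\mathcal P$, the SPA problem is feasible and*
$$J(\mathcal P)-J^*\le K(1+\Sigma(\mathcal P))^{-\alpha}\le16^\alpha K\,D(\mathcal P)^{2\alpha}.$$

The case $k=0$ includes the usual weights, for which $D$ has full column rank, $D^\top C=0$, and $(C,A)$ has no unobservable mode on $\partial\mathbb D$. The power converter in [2] is of this type. For these plants, Theorem 1 removes (A6) and raises the exponent of the covering radius from one to four.

When (A6) holds, convergence is much faster.

**Theorem 2 (Suboptimality With a Rational Optimum).** *Assume (A6). Suppose the poles of $\Phi_u^*$ have modulus at most $\rho<1$, and put $\kappa=\pi(1-\rho^2)/(3\sqrt3)$. For each $\epsilon>0$ there is a constant $K$ such that every admissible $\mathcal P$ satisfies*
$$J(\mathcal P)-J^*\le K\,\hat D(\mathcal P)\exp\Big(-\frac{\kappa-\epsilon}{D(\mathcal P)^2}\Big).$$
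*If $\lambda=0$ and $J^*>0$, the right side may be replaced by its square.*

This improves the certificate of [2] for either geometric error. The constant no longer depends on how close the selected poles are to the circle or to the plant poles.

### B. Lower Bounds and Pole Selection

**Theorem 3 (Sharpness).**

*a. For each $\rho\in[0,1)$, there are a problem satisfying the hypotheses of Theorem 2, with $J^*>0$, and selections with $D(\mathcal P_n)\to0$, such that*
$$D(\mathcal P_n)^2\log(J(\mathcal P_n)-J^*)\to\begin{cases}-\kappa,&\lambda>0,\\-2\kappa,&\lambda=0.\end{cases}$$

*b. Let $\lambda>0$ and $k\ge1$, and let $\mathcal P_n$ be any selections with $|\mathcal P_n|\to\infty$. For each column of the table, there is a stable plant in that column with zero index $k$, $T_{\rm des}=0$, and $J^*>0$, such that*
$$\limsup_{n\to\infty}|\mathcal P_n|^\alpha\,(J(\mathcal P_n)-J^*)>0.$$

The selections constructed for part (a) satisfy $|\mathcal P_n|\le KD(\mathcal P_n)^{-2}$. Applying part (b) to them shows that the exponent $2\alpha$ cannot be raised when $k\ge1$ and $\lambda>0$. In particular, a bound linear in $D(\mathcal P)$ can fail without (A6), but only when $k\ge2$ and $J_2^*=0$. We do not claim that the exponent for $k=0$ is optimal.

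In part (b), the poles are chosen before the plant. Knowledge of $\mathcal Z$ and $k$ avoids this lower bound.

**Theorem 4 (Poles Adapted to the Zeros).** *Let $k\ge1$. For an admissible $\mathcal P$, put $S=1+\Sigma(\mathcal P)$ and*
$$M_0=S^4,\qquad M_1=S^4+S^2,\qquad M_j=jS^6\quad(2\le j\le k).$$
*Let $\mathcal P'$ consist of all solutions $p$ of the equations*
$$\sum_{\zeta\in\mathcal Z}\frac{p}{\zeta-p}=M_j,\qquad 0\le j\le k.$$
*Then $\mathcal P'$ is a pole selection with at most $(k+1)|\mathcal Z|$ points, and*
$$J(\mathcal P\cup\mathcal P')-J^*\le KS^{-2}\le256K\,D(\mathcal P)^4 .$$

Finally, consider the spiral selection of [1],
$$\mathcal P_n=\{\sqrt{j/n}\,e^{\pm2i\sqrt{\pi j}}:1\le j<n\}.$$

**Corollary 1 (Spiral Rates).** *For $n\ge3\nu+3$, the spiral has suboptimality at most $Kn^{-\alpha}$. If $k\ge1$, adding the poles of Theorem 4 gives $Kn^{-2}$. Under the hypotheses of Theorem 2, the spiral alone gives $K_\epsilon e^{-(1-\rho^2-\epsilon)n}$ for every $\epsilon>0$.*

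## V. Examples

From now on, transfer functions are written in the variable $s=1/z$, with $\Phi_x=sX$ and $\Phi_u=sU$.

**Example 1.** Take $A=D=0$, $B=\hat B=C=1$, and $T_{\rm des}=s^2/(1-\rho s)$. Then
$$E=s(1+se),\qquad e=U-\frac1{1-\rho s}.$$
The unique optimum is $e=0$. Thus $J^*=1+\lambda$ and $\Phi_u^*=1/(z-\rho)$.

**Example 2.** Fix a nonreal $\zeta\in\partial\mathbb D$, an integer $k\ge1$, and $b\in\{0,1\}$. Write
$$m(s)=(1-\zeta s)^k(1-\bar\zeta s)^k=\sum_jm_js^j.$$
Take $T_{\rm des}=0$, the state $(w(t-1),u(t-1),\dots,u(t-2k))$, and the outputs
$$y_1(t)=w(t-1)+\sum_jm_ju(t-j),\qquad y_2(t)=b\,w(t-1).$$
The matrix $A$ is nilpotent, the zero index is $k$, and
$$E=s\begin{bmatrix}e\\ b\end{bmatrix},\qquad e=1+mU\hat B.$$
We will show that $J_2^*=b$ and $J^*=b+\lambda\sqrt{1+b^2}$. Attaining this value would require $e=0$, whereas $e(\zeta)=1$. Thus (A6) fails.

## VI. Proofs

Call $f$ *real* if $f(\bar s)=\overline{f(s)}$. To *symmetrize* $f$ is to replace it by $\frac12(f(s)+\overline{f(\bar s)})$. Let $\mathcal A$ be the set of real functions holomorphic near $\overline{\mathbb D}$. Unmarked integrals are over $\partial\mathbb D$, with total mass one.

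Call $U\in\mathcal A$ *achievable* if $X=(I-sA)^{-1}(I+sBU)$ lies in $\mathcal A$. In that case, set
$$E[U]=s(CX+DU)\hat B-T_{\rm des}.$$
Then $J^*$ is the infimum of $\mathcal J(E[U])$ over rational achievable $U$. Likewise, $J(\mathcal P)$ is the infimum over achievable $U$ with entries in
$$\mathcal K_{\mathcal P}=\operatorname{span}\{(1-ps)^{-1}:p\in\mathcal P\}.$$

Theorem 1 rests on the following lemma. Constants below do not depend on the parameters $N$ and $M$.

**Lemma 1.** *There is $R>1$ such that, for each integer $N\ge1$, some achievable $U$ is holomorphic on $|s|\le R$ and satisfies*
$$\max_{|s|\le R}\|U(s)\|\le Ke^{KN},\qquad\mathcal J(E[U])\le J^*+KN^{-\alpha}.$$

Lemmas 2–6 prepare its proof. We first relax the interpolation conditions imposed by $\mathcal Z$, then smooth a solution of the relaxed problem, and finally restore the conditions.

If $k=0$, let $\psi=1$. Otherwise, let
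$$\psi(s)=\Big(\sum_{\zeta\in\mathcal Z}\frac1{1-\bar\zeta s}\Big)^{-1}.$$
Each summand has real part at least $1/2$ on $\overline{\mathbb D}\setminus\mathcal Z$. Hence $\psi\in\mathcal{RH}_\infty$. Its zeros are simple and are exactly the points of $\mathcal Z$, and
$$\operatorname{Re}\psi\ge0,\qquad\operatorname{dist}(s,\mathcal Z)\le K|\psi(s)|\qquad\text{on }\overline{\mathbb D}. \tag{3}$$

Choose $F$ such that $A_F=A+BF$ is stable, and put $C_F=C+DF$. Substituting $Q=U-FX$ shows that the achievable responses are exactly
$$X=(I-sA_F)^{-1}(I+sBQ),\qquad U=FX+Q,\qquad Q\in\mathcal A.$$
Their errors are $T_0+GQ\hat B$, where
$$T_0=sC_F(I-sA_F)^{-1}\hat B-T_{\rm des},\qquad G=sD+s^2C_F(I-sA_F)^{-1}B.$$
If $G\equiv0$ or $\hat B=0$, all designs have the same cost and Lemma 1 is trivial. Only feasibility then needs proof, and Lemma 7 supplies it. We exclude this case in Lemmas 2–6.

**Lemma 2.** *There are $T,\Theta\in\mathcal{RH}_\infty$ and a real matrix $V$, with $\Theta^*\Theta=I$ on $\partial\mathbb D$ and $VV^\top=I$, such that $E_Y=T+\Theta YV$ has the following properties.*

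*a. If $\psi^{-k}Y\in\mathcal A$, then $E_Y=E[U]$ for the achievable response*
$$U=U_0+U_1\psi^{-k}YV\hat B^+,$$
*where $U_0,U_1\in\mathcal{RH}_\infty$ are fixed.*

*b. There are a real $Y^\circ\in\mathcal H_\infty$ and numbers $\eta\ge J_2^*$ and $\gamma\ge0$, with $\eta+\lambda\gamma=J^*$, such that*
$$\|E_{Y^\circ}\|_2\le\eta,\qquad\|E_{Y^\circ}\|_\infty\le\gamma,\qquad\|T(\zeta)\|\le\gamma\quad(\zeta\in\mathcal Z).$$

*Proof.* At each $\zeta\in\mathcal Z$, minimize $\|T_0(\zeta)+G(\zeta)Q\hat B\|$ over complex matrices $Q$. Interpolate the minimizers by a polynomial $Q_0$, taking $Q_0=0$ if $k=0$. Symmetrizing $Q_0$ preserves minimality, by convexity. Set $T=T_0+GQ_0\hat B$. Every achievable $U$ then satisfies
$$\|T(\zeta)\|\le\|E[U]\|_\infty\qquad(\zeta\in\mathcal Z). \tag{4}$$

Let the rows of $V$ be an orthonormal basis of the row space of $\hat B$. Take an inner-outer factorization $G=\Theta G_o$ in $\mathcal{RH}_\infty$, with $G_o$ of full row rank in $\mathbb D$ [11].

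After the feedback $F$, the function $G/s$ is a Schur complement of the system pencil. Also, $\Theta$ has full column rank on the circle. Therefore the invariant factors of $G_o$ vanish in $\overline{\mathbb D}$ only on $\mathcal Z$, to order at most $k$. The Smith form over $\mathcal{RH}_\infty$ gives $G^\dagger\in\mathcal{RH}_\infty$ with $G_oG^\dagger=\psi^kI$. The choice
$$Q=Q_0+G^\dagger\psi^{-k}YV\hat B^+$$
proves (a).

Every achievable error is of the form $E_Y$, with $Y=G_o(Q-Q_0)\hat BV^\top$. If $\lambda>0$, a minimizing sequence is bounded in $\mathcal H_\infty$, and so are the corresponding $Y=\Theta^*(E_Y-T)V^\top$. Pass to a subsequence along which the two norms converge to $\eta$ and $\gamma$, and $Y$ converges weak-$*$ to $Y^\circ$. Lower semicontinuity and (4) give (b).

If $\lambda=0$, let $Y^\circ$ be the projection of $-\Theta^*TV^\top$ onto $\mathcal H_2$. It is stable and rational, and it minimizes $\|E_Y\|_2$. Take $\eta=J^*$ and $\gamma$ sufficiently large. ∎

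**Lemma 3.** *There is $R>1$ such that, for each $N\ge1$, some real $Y_N$ is holomorphic on $|s|\le R$ and satisfies*
$$\|Y_N\|_\infty\le K,\qquad\max_{|s|\le R}\|Y_N(s)\|\le KR^N,$$
$$\|E_{Y_N}\|_\infty\le\gamma+KN^{-2},\qquad\|E_{Y_N}\|_2\le\eta+KN^{-2}.$$

*Proof.* If $Y^\circ$ is rational, take $Y_N=Y^\circ$. This covers $E_{Y^\circ}=0$, so we may assume $\eta>0$ and rescale to $\gamma=1$.

On the circle, write
$$\begin{bmatrix}I-\Theta\Theta^*\\ \Theta^*\end{bmatrix}E_Y\begin{bmatrix}I-V^\top V&V^\top\end{bmatrix}=\begin{bmatrix}T_{11}&T_{12}\\T_{21}&T_{22}+Y\end{bmatrix}. \tag{5}$$
This transformation preserves both matrix norms, and each $T_{ij}$ is real rational. The first block row and the first block column are contractions, by Lemma 2(b).

By the Davis–Kahan–Weinberger theorem [14], the matrix (5) is a contraction exactly when $T_{22}+Y=\Xi+W_1^{1/2}ZW_2^{1/2}$ for some contraction $Z$, where
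$$\begin{aligned}\Xi&=-T_{21}(I-T_{11}^*T_{11})^+T_{11}^*T_{12},\\W_1&=I-T_{21}(I-T_{11}^*T_{11})^+T_{21}^*,\\W_2&=I-T_{12}^*(I-T_{11}T_{11}^*)^+T_{12}.\end{aligned}$$
Here $\|\Xi\|\le1$ and $0\le W_i\le I$. Off a finite set, these three functions agree with real rational functions. Being bounded, those have no poles on the circle. Neither $W_i$ vanishes identically, since $Y^\circ$ is not rational.

Spectral factorization [15], after a bilinear change of variable, gives $W_1=\Delta_1\Delta_1^*$ and $W_2=\Delta_2^*\Delta_2$. The factors lie in $\mathcal{RH}_\infty$ and have full normal column and row rank, respectively. By polar decomposition, they can replace the square roots above. Thus, almost everywhere,
$$T_{22}+Y^\circ=\Xi+\Delta_1Z\Delta_2,\qquad\|Z\|\le1. \tag{6}$$

Applying rational one-sided inverses of the $\Delta_i$ shows that $Z$ is real and is an $\mathcal H_\infty$ function divided by a polynomial. Let $Z_-$ be the sum of its principal parts in $\mathbb D$, and set $Z_+=Z-Z_-$. Then $Z_+$ has bounded boundary values and is an $\mathcal H_\infty$ function divided by an outer polynomial. Smirnov's theorem [16] gives $Z_+\in\mathcal H_\infty$. By (6), the $\mathcal H_\infty$ function $Y^\circ-\Delta_1Z_+\Delta_2$ is rational.

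Let $\Omega_N$ be a Jackson kernel [17]. It is an even nonnegative trigonometric polynomial of degree at most $N$, with mean one and second moment at most $KN^{-2}$. Define
$$Y_N=(Y^\circ-\Delta_1Z_+\Delta_2)+\Delta_1(\Omega_N*Z_+)\Delta_2.$$
The polynomial $\Omega_N*Z_+$ has degree at most $N$ and norm at most $\|Z_+\|_\infty$. This gives the first two bounds.

Passing from $Y^\circ$ to $Y_N$ replaces $Z$ in (6) by
$$Z_-+\Omega_N*Z_+=\Omega_N*Z+O(N^{-2}).$$
The error is uniform because $Z_-$ is smooth on the circle. Since $\Omega_N*Z$ is a contraction, the third bound follows.

Finally, let $\ell(\theta,Z)$ be the squared Frobenius norm of (5) at $s=e^{i\theta}$, with lower right block $\Xi+\Delta_1Z\Delta_2$. It is convex in $Z$ and smooth in $\theta$. Jensen's inequality, a change of variable, and Taylor's formula give
$$\int\ell(\theta,\Omega_N*Z)\le\iint\Omega_N(t)\,\ell(\theta+t,Z(e^{i\theta}))\le\eta^2+KN^{-2}.$$
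The first-order term vanishes because $\Omega_N$ is even. Since $\eta>0$, the last bound follows. ∎

For $\zeta\in\mathcal Z$, let $\mathcal S_\zeta$ be the affine space of matrices $T(\zeta)+\Theta(\zeta)YV$ with $Y$ complex. The next lemma finds a point of $\mathcal S_\zeta$ about which rotation nearly preserves the norm bound.

**Lemma 4.** *There is $C_\zeta\in\mathcal S_\zeta$ such that, for all matrices $E$ with $\|E\|\le\gamma$ and all complex $|t|\le1$,*
$$\|C_\zeta+t(E-C_\zeta)\|\le\gamma+K|1-t|\operatorname{dist}(E,\mathcal S_\zeta). \tag{7}$$

*Proof.* If $\gamma=0$, take $C_\zeta=T(\zeta)=0$. Otherwise, rescale to $\gamma=1$. In suitable orthonormal bases, $\mathcal S_\zeta$ has three fixed blocks and one free block. It contains the contraction $T(\zeta)$. After splitting off the unit singular values of the upper left block, its elements are therefore
$$\begin{bmatrix}I&0&0\\0&a_0&b_0\\0&c_0&x\end{bmatrix},\qquad\|a_0\|<1,\quad x\text{ arbitrary}.$$
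Some blocks may be empty. Let $C_\zeta$ correspond to $x_c=-c_0(I-a_0^*a_0)^{-1}a_0^*b_0$.

Put $\Lambda=\operatorname{diag}(0,a_0,0)$. The matrix Möbius map
$$\mu_\Lambda(E)=-\Lambda+(I-\Lambda\Lambda^*)^{1/2}E(I-\Lambda^*E)^{-1}(I-\Lambda^*\Lambda)^{1/2}$$
is holomorphic near the closed unit ball, maps that ball onto itself, and has inverse $\mu_{-\Lambda}$ [18]. On $\mathcal S_\zeta$, block multiplication gives
$$\mu_\Lambda(E)=\begin{bmatrix}I&0&0\\0&0&\tilde b\\0&\tilde c&x-x_c\end{bmatrix},$$
where $\tilde b$ and $\tilde c$ do not depend on $x$. For $|t|=1$, define
$$\mathcal R_t(E)=\mu_{-\Lambda}\big(\operatorname{diag}(I,I,tI)\,\mu_\Lambda(E)\operatorname{diag}(I,\bar tI,I)\big).$$
This map preserves the closed unit ball. It is smooth in $(t,E)$ for $\|E\|\le1+\epsilon_0$, for some $\epsilon_0>0$.

The difference $\mathcal R_t(E)-C_\zeta-t(E-C_\zeta)$ vanishes when $t=1$ and when $E\in\mathcal S_\zeta$. Bounding its mixed second derivative proves (7) when $\operatorname{dist}(E,\mathcal S_\zeta)\le\epsilon_0$. For larger distances, it suffices to bound the left side of (7) by $\|E\|+|1-t|\,\|E-C_\zeta\|$.

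If $|t|<1$, write $t$ as a convex combination of $1$ and another point of the circle. Along this chord $|1-t|$ is affine, so (7) follows by convexity. ∎

The admissible choices of $C_\zeta$ form a convex set, and conjugation takes those for $\zeta$ to those for $\bar\zeta$. Interpolating and symmetrizing, we may therefore assume that $C_\zeta=E_{Y_c}(\zeta)$ for one real polynomial $Y_c$. Decrease $R>1$ so that $T,\Theta,U_0,U_1,\psi$ are holomorphic on $|s|\le R$.

**Lemma 5.** *There are a real entire function $h$ of exponential type and $K_0\ge1$ such that, for $\operatorname{Re}x\ge0$,*
$$|h(x)|^2\le\operatorname{Re}h(x),\qquad|xh(x)|\le K_0,\qquad|1-h(x)|\le K_0|x|.$$

*Proof.* Put $f_j(x)=j/(j+x)$ and $v(x)=e^{-Lx}(1-e^{-x})^3/x$, where $L>0$. Define
$$h(x)=\frac12\sum_{j=1}^2f_j(x)\Big(1-\frac{v(x)}{v(-j)}\Big).$$
All singularities are removable, $h$ has exponential type, and $h(0)=1$. Since $v$ is bounded on the right half-plane, the last two inequalities hold.

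For $x=iy$, we have $|f_j-\frac12|=\frac12$ and
$$|f_1-f_2|^2=\sigma(y):=\frac{y^2}{(1+y^2)(4+y^2)}.$$
The parallelogram law gives $|\frac12(f_1+f_2)-\frac12|\le\frac12-\sigma/4$. Also, $|v(iy)|\le\min(y^2,8/|y|)$ and $v(-j)\ge e^L$. Hence
$$|h-\tfrac12(f_1+f_2)|\le Ke^{-L}\sigma,$$
with $K$ independent of $L$. For large $L$, we obtain $|h-\frac12|\le\frac12$ on the imaginary axis. The maximum principle extends this to the half-plane, and it is equivalent to the first inequality. ∎

Suppose $k\ge1$. Call a scalar $g\in\mathcal A$ a *cutoff of order $M\ge1$* if, on $\overline{\mathbb D}$,
$$|g|^2\le\operatorname{Re}g,\qquad|\psi g|\le K_0/M,\qquad|1-g|\le K_0M|\psi|. \tag{8}$$
Both $h(M\psi)$ and $1/(1+M\psi)$ are such cutoffs. The first condition is equivalent to $|g|^2+|1-g|^2\le1$. Since $\psi(0)>0$, a cutoff also satisfies
$$\int|g|^2\le\int\operatorname{Re}g=g(0)\le K/M. \tag{9}$$

**Lemma 6.** *Let $g$ be a cutoff of order $M$, and put*
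$$Y'=(1-g)\big((1-g)Y_N+2gY_c\big).$$
*Then $\|Y'(s)\|\le KM|\psi(s)|$ on $\overline{\mathbb D}$, and*
$$\|E_{Y'}\|_\infty\le\gamma+K(N^{-2}+M^{-1}),\qquad\|E_{Y'}\|_2^2\le\|E_{Y_N}\|_2^2+K/M.$$

*Proof.* The first claim follows from (8). Write $E_N=E_{Y_N}$ and $E_c=E_{Y_c}$, so that
$$E_{Y'}=(1-g)^2E_N+2g(1-g)E_c+g^2T. \tag{10}$$

Fix $s\in\partial\mathbb D$ and a nearest $\zeta\in\mathcal Z$. By (3) and (8), $|g|\,|s-\zeta|\le K/M$. Lemma 3 gives a matrix $\tilde E$ within $KN^{-2}$ of $E_N(s)$ with $\|\tilde E\|\le\gamma$. Comparison with $T(\zeta)+\Theta(\zeta)Y_N(s)V$ shows that
$$\operatorname{dist}(\tilde E,\mathcal S_\zeta)\le K(N^{-2}+|s-\zeta|).$$

Choose $|t|,|t'|\le1$ with $(1-g)^2=(1-|g|^2)t$ and $g^2=|g|^2t'$. Up to an error $K(N^{-2}+M^{-1})$, the value of (10) is
$$(1-|g|^2)\big[C_\zeta+t(\tilde E-C_\zeta)\big]+|g|^2\big[C_\zeta+t'(T(\zeta)-C_\zeta)\big].$$
Apply Lemma 4 to both brackets. Since $T(\zeta)\in\mathcal S_\zeta$ and
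$$(1-|g|^2)|1-t|=\big|2g-g^2-|g|^2\big|\le4|g|,$$
the $\mathcal H_\infty$ bound follows.

For the $\mathcal H_2$ bound, (10) gives $E_{Y'}-E_N=2g(E_c-E_N)+O(|g|^2)$. Using (9) and $\operatorname{Re}g\ge0$, we obtain
$$\|E_{Y'}\|_2^2\le\|E_N\|_2^2+4\operatorname{Re}\int g\operatorname{tr}(E_N^*E_c)+K/M.$$
In the integral, write $g=2\operatorname{Re}g-\bar g$. The first term contributes $O(1/M)$ by (9). For the second, Parseval's identity gives
$$\int\operatorname{tr}\big((gE_N)^*E_c\big)=\int\operatorname{tr}\big((gE_N)(s/R)^*E_c(Rs)\big).$$
This is $O(1/M)$ by (8), because $\psi$ has no zeros on $|s|=1/R$. ∎

*Proof of Lemma 1.* If $k=0$, take $Y=Y_N$. Otherwise, apply Lemma 6 with $g=h(M\psi)$ and $1\le M\le N$. Since $\eta\ge J_2^*$,
$$\mathcal J(E_{Y'})\le J^*+KM^{-\vartheta},\qquad\vartheta=\begin{cases}1,&J_2^*>0,\\1/2,&J_2^*=0.\end{cases}$$
For $k=1$, take $M=N$ and $Y=Y'$. For $k\ge2$, take
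$$Y=(1-h(N\psi))^{k-1}Y'.$$
On $\overline{\mathbb D}$, we have
$$\|Y-Y'\|\le(k-1)|h(N\psi)|\cdot KM|\psi|\le KM/N.$$
The choice $M=N^{1/(1+\vartheta)}$ gives excess cost at most $KN^{-\vartheta/(1+\vartheta)}=KN^{-\alpha}$.

In every case, $\psi^{-k}Y$ is holomorphic on $|s|\le R$. It is bounded there by $Ke^{KN}$, by Lemmas 3 and 5 and the maximum principle. Lemma 2(a) supplies $U$. ∎

We next pass to prescribed poles. For a finite set $\mathcal P\subset\mathbb D$, define
$$\mathcal B_{\mathcal P}(s)=\prod_{p\in\mathcal P}\frac{s-\bar p}{1-ps},\qquad\beta_{\mathcal P}(r)=\max_{|s|=r}|\mathcal B_{\mathcal P}(s)|.$$
On $|s|=r<1$, each factor has modulus at most $(r+|p|)/(1+r|p|)\le1-(1-r)(1-|p|)/2$. Therefore
$$\beta_{\mathcal P}(r)\le e^{-(1-r)\Sigma(\mathcal P)/2}. \tag{11}$$
The space $\mathcal K_{\mathcal P}$ equals $\mathcal H_2\ominus\mathcal B_{\mathcal P}\mathcal H_2$. It consists of the polynomials of degree below $|\mathcal P|$ divided by $d_{\mathcal P}=\prod_p(1-ps)$.

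Let $a(s)=\prod_\mu(1-\mu s)$, where $\mu$ runs over the $\nu$ eigenvalues of $A$ outside $\mathbb D$. Then $a(I-sA)^{-1}\in\mathcal{RH}_\infty$. Consequently, if $U$ is achievable and $W\in\mathcal A$, then $U-aW$ is achievable and
$$\|E[U-aW]-E[U]\|_\infty\le K\|W\|_\infty. \tag{12}$$

The next lemma adapts the Hermite–Walsh formula [7] so that the error contains the factor $a$.

**Lemma 7.** *Let $\mathcal P$ be admissible, and let $U$ be real and holomorphic on $|s|\le R$, for any $R>1$. There is $W\in\mathcal A$ such that $U-aW$ has entries in $\mathcal K_{\mathcal P}$ and*
$$\|W\|_\infty\le K_R\,\beta_{\mathcal P}(1/R)\max_{|s|=R}\|U(s)\|. \tag{13}$$
*Under (A6), for the optimal response $U=U^*$, one also has*
$$\|W\|_\infty\le K\max_q\max_{0\le j<m_q}|\mathcal B_{\mathcal P}^{(j)}(q)|. \tag{14}$$

*Proof.* If $\nu=0$, put $\omega=\mathcal B_{\mathcal P}$. Otherwise, partition $\mathcal P$ into $\nu$ groups, each with $\Sigma\ge1$. This can be done greedily, since each term is at most one and the total is at least $2\nu$. The Blaschke products $\mathcal B_j$ of the groups satisfy $|\mathcal B_j(0)|\le e^{-1}<1/2$. Put
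$$\omega(s)=a(s)\prod_{j=1}^\nu\frac{\mathcal B_j(s)-\mathcal B_j(0)}s.$$

In both cases, $d_{\mathcal P}\omega$ is a polynomial of degree at most $|\mathcal P|$, and $|\omega/a|\le2^\nu$ on $\overline{\mathbb D}$. Conjugation symmetry gives $1/\mathcal B_{\mathcal P}(1/z)=\mathcal B_{\mathcal P}(z)$. Hence
$$\frac1{\omega(1/z)}=\mathcal B_{\mathcal P}(z)\chi(z),\qquad\chi(z)=\prod_\mu\frac1{z-\mu}\prod_{j=1}^\nu\Big(1-\frac{\mathcal B_j(0)}{\mathcal B_j(1/z)}\Big)^{-1}.$$
The function $\chi$ is holomorphic in $\mathbb D$, with $|\chi(z)|\le(2/(1-|z|))^\nu$.

Define
$$\begin{aligned}W(s)&=\frac{\omega(s)}{a(s)}\frac1{2\pi i}\oint_{|t|=R}\frac{U(t)\,dt}{\omega(t)(t-s)}\\&=\frac{\omega(s)}{a(s)}\frac1{2\pi i}\oint_{|z|=1/R}\frac{U(1/z)}z\,\frac{\mathcal B_{\mathcal P}(z)\chi(z)}{1-sz}\,dz.\end{aligned}$$
By Cauchy's formula, $U-aW$ is the integral of $U(t)$ against the kernel $(1-\omega(s)/\omega(t))/(t-s)$. As a function of $s$, this kernel is a polynomial of degree below $|\mathcal P|$ divided by $d_{\mathcal P}$. Thus $U-aW$ has entries in $\mathcal K_{\mathcal P}$.

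Estimating the second integral gives (13). Since $U^*(1/z)/z=\Phi_u^*(z)$, evaluating it by residues gives (14). Here Cauchy's estimates bound the derivatives of $\chi(z)/(1-sz)$ at each $q$, uniformly in $\mathcal P$ and $|s|\le1$. Finally, symmetrize $W$. ∎

For the exponential rate, (11) must be sharpened. We use the Green function $\Gamma(z,p)=\log|(1-\bar pz)/(z-p)|\ge0$, which satisfies
$$\int_{\mathbb D}\Gamma(z,p)\,d\mathrm{Area}(p)=\frac\pi2(1-|z|^2). \tag{15}$$
Indeed, both sides vanish on the circle and have Laplacian $-2\pi$.

**Lemma 8.** *Let $\mathcal P_n\subset\mathbb D$ be finite sets, and let $w_n>0$ and $\theta>0$. Suppose that $\liminf w_n|\mathcal P_n\cap O|\ge\theta\operatorname{Area}(O)$ for every open square $O\subset\mathbb D$. Then, for $0<r<1$,*
$$\limsup w_n\log\beta_{\mathcal P_n}(r)\le-\frac{\theta\pi}2(1-r^2).$$

*Proof.* Choose $|z_n|=r$ with $-\log\beta_{\mathcal P_n}(r)=\sum_{p\in\mathcal P_n}\Gamma(z_n,p)$. Pass to a subsequence that realizes the upper limit and along which $z_n\to z$. For finitely many disjoint squares $O$ with closures in $\mathbb D$, nonnegativity and lower semicontinuity of $\Gamma$ give
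$$\liminf w_n\sum_{p\in\mathcal P_n}\Gamma(z_n,p)\ge\theta\sum_O\operatorname{Area}(O)\inf_O\Gamma(z,\cdot).$$
Take the supremum over such families and use (15). ∎

We can now prove the results of Section IV.

*Proof of Theorem 1.* Apply Lemma 1 with $N=\lceil c\Sigma(\mathcal P)\rceil$, and then apply Lemma 7. For a sufficiently small fixed $c>0$, (11) and (13) give $\|W\|_\infty\le Ke^{-c'\Sigma(\mathcal P)}$ with $c'>0$. By (12), $U-aW$ is feasible for SPA, and
$$J(\mathcal P)-J^*\le KN^{-\alpha}+Ke^{-c'\Sigma(\mathcal P)}\le K(1+\Sigma(\mathcal P))^{-\alpha}.$$
Inequality (2) gives the bound in terms of $D(\mathcal P)$. ∎

*Proof of Theorem 2.* Fix $r\in(\rho,1)$. For each optimal pole $q$, factor $\prod_{p\in\mathcal P(q)}(z-p)$ out of $\mathcal B_{\mathcal P}(z)$. The derivatives of this polynomial at $q$ of order below $m_q$ are bounded by $K\hat D(\mathcal P)$. The remaining factor is bounded on $|z|\le r$ by $K_r\beta_{\mathcal P\setminus\mathcal P(q)}(r)$. Cauchy's estimates, (12), and (14) therefore give an SPA design whose error $E$ satisfies
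$$\|E-E[U^*]\|_\infty\le K_r\hat D(\mathcal P)\max_q\beta_{\mathcal P\setminus\mathcal P(q)}(r). \tag{16}$$

Kershner's theorem [19] states that the least number of disks of radius $d$ covering a square $O$ is asymptotic to $2\operatorname{Area}(O)/(3\sqrt3d^2)$ as $d\to0$. Apply it to squares slightly smaller than a given one. It shows that every sequence with $D(\mathcal P_n)\to0$ satisfies the hypothesis of Lemma 8, with $w_n=D(\mathcal P_n)^2$ and $\theta=2/(3\sqrt3)$. Deleting a bounded number of points does not affect this.

With $r$ close enough to $\rho$, the maximum in (16) is thus at most $\exp(-(\kappa-\epsilon)/D(\mathcal P)^2)$ whenever $D(\mathcal P)$ is sufficiently small. For the other selections, use $\beta\le1$ and enlarge $K$. The triangle inequality proves the first claim.

If $\lambda=0$, then $E[U^*]$ has least $\mathcal H_2$ norm in a real affine space containing $E$. Hence $\|E\|_2^2=(J^*)^2+\|E-E[U^*]\|_2^2$. For $J^*>0$, this proves the second claim. ∎

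*Proof of Theorem 3.* For part (a), use Example 1. The function $\varphi=\mathcal B_{\mathcal P}/(1-\rho s)$ is orthogonal to $\mathcal K_{\mathcal P}$. Every SPA design therefore satisfies
$$\int\varphi\,\bar e=-\frac{\mathcal B_{\mathcal P}(\rho)}{1-\rho^2}. \tag{17}$$
By Cauchy–Schwarz, $\|e\|_2\ge|\mathcal B_{\mathcal P}(\rho)|$. The excess $\mathcal H_2$ cost is thus at least $|\mathcal B_{\mathcal P}(\rho)|^2/3$.

Next put $\delta=\|1+se\|_\infty-1$. The function $\delta-\operatorname{Re}(se)$ is nonnegative and has mean $\delta$. Integrating it against $s\varphi$ and using (17) gives
$$\frac{|\mathcal B_{\mathcal P}(\rho)|}{2(1-\rho^2)}\le\delta\|\varphi\|_\infty=\frac{\delta}{1-\rho}.$$
The excess cost is therefore also at least $\lambda|\mathcal B_{\mathcal P}(\rho)|/4$.

For small $d>0$, consider the triangular lattice
$$\rho+d+\sqrt3\,d\,(e^{i\pi/6}\mathbb Z+e^{-i\pi/6}\mathbb Z).$$
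Its covering radius and its distance from $\rho$ both equal $d$. Its hexagonal cells have area $3\sqrt3d^2/2$. Keep the lattice points with $|p|\le1-d$. Add a conjugation-symmetric set of $O(1/d)$ points in the annulus $1-2d\le|z|<1$ that covers the annulus within distance $d$. The resulting selection has $D(\mathcal P)=d$ and $|\mathcal P|=O(d^{-2})$.

The added points contribute $O(1)$ to $\sum_p\Gamma(\rho,p)$. For $z$ in the cell of a lattice point $p$, we have $|z-\rho|\le2|p-\rho|$, so $\Gamma(\rho,p)\le\log(4/|z-\rho|)$. Dominated convergence and (15) now give $d^2\log|\mathcal B_{\mathcal P}(\rho)|\to-\kappa$. Together with Theorem 2, this proves (a).

For part (b), use Example 2. Every design has $e(\zeta)=1$, so $\delta:=\|e\|_\infty-1\ge0$. With $g_M=1/(1+M\psi)$, the rational function
$$e=1-(1-g_M)(1-g_{M^2})^{k-1}$$
is realized by a design, since $m$ divides $1-e$. It differs uniformly from $g_M$ by at most $(k-1)/M$. By (9), $\|e\|_2\to0$ and $\|e\|_\infty\to1$ as $M\to\infty$. This proves the values of $J_2^*$ and $J^*$ stated in Section V. It follows that every design has excess cost at least
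$$\tfrac13\min(1,\|e\|_2)^{1+b}+\tfrac12\lambda\delta. \tag{18}$$

For an SPA design, $e$ belongs to $\mathcal H_2\ominus\mathcal B_0\mathcal H_2$, where $\mathcal B_0=s^{2k}\mathcal B_{\mathcal P}$. Put
$$\tau=|\mathcal B_0'(\zeta)|=2k+\sum_{p\in\mathcal P}\frac{1-|p|^2}{|1-p\zeta|^2}.$$
For any finite Blaschke product $\mathcal B$, the function
$$\phi_{\mathcal B}(s)=\frac{1-\overline{\mathcal B(\zeta)}\mathcal B(s)}{1-\bar\zeta s}$$
is the reproducing kernel of $\mathcal H_2\ominus\mathcal B\mathcal H_2$ at $\zeta$. Its squared norm is $|\mathcal B'(\zeta)|$. Hence $1=|e(\zeta)|^2\le\tau\|e\|_2^2$. For $k=1$, (18) is therefore at least $\tau^{-\alpha}/3$.

Now let $k\ge2$. The function $f=(e-1)/(1-\bar\zeta s)$ lies in $\mathcal H_2\ominus\mathcal B_0\mathcal H_2$ and vanishes at $\zeta$. For every finite Blaschke multiple $\mathcal B$ of $\mathcal B_0$,
$$\int(e-1)|\phi_{\mathcal B}|^2=\big\langle f-\overline{\mathcal B(\zeta)}\mathcal Bf,\ \phi_{\mathcal B}\big\rangle=f(\zeta)=0.$$
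The nonnegative harmonic function $u=1+\delta-\operatorname{Re}e$ thus satisfies
$$\int u\,|\phi_{\mathcal B}|^2=\delta|\mathcal B'(\zeta)|. \tag{19}$$

For $0<t\le1$, put $x=(1-t)/(1+t)$ and
$$\mathcal B_1=\mathcal B_0\,\frac{\bar\zeta s-x}{1-x\bar\zeta s}.$$
Then $|\mathcal B_1'(\zeta)|=\tau+1/t$. On the circle,
$$t\,|\phi_{\mathcal B_1}-\phi_{\mathcal B_0}|^2=\frac{1-x^2}{|1-x\bar\zeta s|^2},$$
which is the Poisson kernel at $x\zeta$. Applying (19) to both products gives
$$u(x\zeta)\le2t\delta(2\tau+1/t)=4\delta\tau t+2\delta.$$
If $\delta\le1/4$, the choice $t=1/(1+16\delta\tau)$ yields $\operatorname{Re}e(x\zeta)\ge1/2$. Since $1-x^2\ge t$,
$$\|e\|_2^2\ge(1-x^2)|e(x\zeta)|^2\ge\frac1{4(1+16\delta\tau)}.$$
Thus either $\delta\ge\tau^{-\alpha}/4$ or $\|e\|_2^2\ge\tau^{\alpha-1}/20$. In both columns of the table, $(1-\alpha)(1+b)/2=\alpha$. Using (18), we conclude for every $k\ge1$ that
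$$J(\mathcal P)-J^*\ge c_\lambda\tau^{-\alpha}, \tag{20}$$
where $c_\lambda>0$ depends only on $\lambda$.

Let $\tau_n(\zeta)$ be the value of $\tau$ for $\mathcal P_n$. Its mean over $\zeta\in\partial\mathbb D$ is $2k+|\mathcal P_n|$. By Fatou's lemma, $\liminf_n\tau_n(\zeta)/|\mathcal P_n|$ is finite for almost every $\zeta$. Choose any such nonreal $\zeta$ and apply (20). ∎

*Proof of Theorem 4.* The points of $\mathcal P'$ are the reciprocals of the solutions of $1+M_j\psi(s)=0$. Since $\psi$ is real and has degree $|\mathcal Z|$, (3) gives the claims about $\mathcal P'$. For bounded $S$, the cost bound follows from Theorem 1.

Assume that $S$ is large. The solutions are then simple and close to $\mathcal Z$, and they are distinct for distinct $j$. Let $g_j=1/(1+M_j\psi)$ and $N=\lceil c\Sigma(\mathcal P)\rceil$. Define
$$Y=\big((1-g_0)Y_N+2g_0Y_c\big)\prod_{j=1}^k(1-g_j).$$
On $\overline{\mathbb D}$, the inequality $|1+M\psi|\ge\max(1,M|\psi|)$ gives
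$$|g_1-g_0|\le\frac{M_1-M_0}{M_0}=S^{-2},\qquad|(1-g_1)g_j|\le\frac{M_1}{M_j}\le S^{-2}\quad(j\ge2).$$
Thus $Y$ is within $KS^{-2}$ of the function $Y'$ in Lemma 6 for $g=g_0$. Consequently,
$$\mathcal J(E_Y)\le J^*+K(N^{-2}+M_0^{-1/2}+S^{-2})\le J^*+KS^{-2}.$$

Since $\psi^{-k}Y\in\mathcal A$, Lemma 2(a) gives an achievable $U$ with this cost. Its only singularities in $|s|\le R$ are simple poles at the reciprocals of points of $\mathcal P'$. On $|s|=R$, the $g_j$ are uniformly bounded, so $\|U\|\le Ke^{KN}$ there.

Write $U=U'+U''$, where $U'$ is the sum of the principal parts. Then $U'$ has entries in $\mathcal K_{\mathcal P'}$. The remainder $U''$ is the Cauchy integral of $U$ over $|s|=R$, so $\|U''\|\le Ke^{KN}$ on $|s|\le\sqrt R$.

Apply Lemma 7 to $U''$ with radius $\sqrt R$. For small fixed $c$, the resulting $W$ is exponentially small in $S$. The response $U-aW$ has entries in $\mathcal K_{\mathcal P\cup\mathcal P'}$, and (12) completes the proof. ∎

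*Proof of Corollary 1.* Comparison with an integral gives
$$\Sigma(\mathcal P_n)=2\sum_{j=1}^{n-1}\big(1-\sqrt{j/n}\big)\ge\frac{2n}3-2.$$
Admissibility and the two power laws follow from this estimate and Theorems 1 and 4.

The sequence $\sqrt{j/\pi}$ is uniformly distributed modulo one, by Fejér's theorem [20]. Therefore $|\mathcal P_n\cap O|/n\to(2/\pi)\operatorname{Area}(O)$ for every annular sector $O\subset\mathbb D$. Exhausting squares by sectors verifies the hypothesis of Lemma 8 with $w_n=1/n$ and $\theta=2/\pi$. This remains true after a bounded number of points is deleted. Apply (16) with $r$ close to $\rho$. ∎

## VII. Conclusion

SPA admits a suboptimality certificate for every stabilizable plant with a stable rational reference model, even when no optimal controller exists. For plants with unit circle zeros and a positive $\mathcal H_\infty$ weight, the worst-case exponents were determined exactly. A bounded number of poles adapted to those zeros recovers the fourth-order bound that holds in their absence. When a rational optimum exists, the error decays exponentially in the inverse square of the covering radius.

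We have not determined the best exponent for plants without unit circle zeros. The bounds also say nothing about the size of the coefficients $H_p$, which matters in numerical implementation.

## References

[1] M. W. Fisher, G. Hug, and F. Dörfler, "Approximation by simple poles – Part I: Density and geometric convergence rate in Hardy space," arXiv:2207.03982.

[2] M. W. Fisher, G. Hug, and F. Dörfler, "Approximation by simple poles – Part II: System level synthesis beyond finite impulse response," arXiv:2203.16765.

[3] J. Anderson, J. C. Doyle, S. Low, and N. Matni, "System level synthesis," *Annu. Rev. Control*, vol. 47, 2019.

[4] Y. Du and J. S. Li, "Distributed continuous-time control via system level synthesis," arXiv:2410.08135.

[5] A. Megretski, "On the order of optimal controllers in the mixed $H_2/H_\infty$ control," *Proc. IEEE Conf. Decision and Control*, 1994.

[6] V. Malik, T. Kargin, J. Hajar, and B. Hassibi, "Optimal infinite-horizon mixed $H_2/H_\infty$ control," arXiv:2409.20020.

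[7] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS, 1935.

[8] P. S. C. Heuberger, P. M. J. Van den Hof, and B. Wahlberg, Eds., *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer, 2005.

[9] J. Li, Y. Lu, Y. Mo, and J. Chen, "Identification with orthogonal basis functions: Convergence speed, asymptotic bias, and rate-optimal pole selection," arXiv:2512.21096.

[10] C. W. Scherer, "Multiobjective $H_2/H_\infty$ control," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[11] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[12] C. Bénéteau, M. Manolaki, and D. Seco, "Boundary behavior of optimal polynomial approximants," arXiv:1901.00694.

[13] M. Lachance, E. B. Saff, and R. S. Varga, "Inequalities for polynomials with a prescribed zero," *Math. Z.*, vol. 168, 1979.

[14] C. Davis, W. M. Kahan, and H. F. Weinberger, "Norm-preserving dilations and their applications to optimal error bounds," *SIAM J. Numer. Anal.*, vol. 19, 1982.

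[15] D. C. Youla, "On the factorization of rational matrices," *IRE Trans. Inf. Theory*, vol. 7, 1961.

[16] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[17] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[18] L. A. Harris, "Bounded symmetric homogeneous domains in infinite dimensional spaces," *Lecture Notes in Math.*, vol. 364. Springer, 1974.

[19] R. Kershner, "The number of circles covering a set," *Amer. J. Math.*, vol. 61, 1939.

[20] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.
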